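# PRIMAL Q-SUPERLINEAR CONVERGENCE OF INTERIOR POINT QUASI-NEWTON METHODS WITHOUT LINEAR INDEPENDENCE OR THE MANGASARIAN-FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** We study primal-dual interior point quasi-Newton methods at solutions where the active constraint gradients may be dependent and the multiplier set may be unbounded. The Newton equation is not regularized. Only the barrier parameter and the fraction to the boundary are chosen in a new way. We assume strict complementarity, a nonsingular reduced Hessian, an active bound, and full rank of the equality constraints alone. The starting point must be near the solution and not too near the boundary. We prove that the primal iterates converge Q-superlinearly, with the error bound $(K/k)^{k/2}$. This holds for the PSB update with an accurate initial matrix. Under second order sufficiency, it holds for the convex Broyden class with any positive definite initial matrix and a sufficiently augmented secant condition. After one estimate of the active set and an enlargement of the problem, second order sufficiency is the only condition needed at the solution. Finally, we extend the necessary and sufficient conditions of Yabe and Yamashita (1997) for Q-superlinear convergence to the primal variables alone and to convergent sequences whose limit satisfies no constraint qualification, provided that it is strictly complementary and has a nonsingular reduced Hessian.

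## 1. Introduction

We consider the local behavior of primal-dual interior point methods for the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0, \tag{1.1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. The classical local theory assumes linear independence of the active constraint gradients, strict complementarity and second order sufficiency. Under these assumptions, El-Bakry, Tapia, Tsuchiya and Zhang [6] and Yamashita and Yabe [27] established fast local convergence. Martinez, Parada and Tapia [15] and Yabe and Yamashita [26] characterized Q-superlinear convergence of quasi-Newton versions in $(x,z)$, where $z$ is the multiplier of the bounds. Their conditions are of the type introduced by Dennis and Moré [5] and Boggs, Tolle and Wang [2]. The paper [26] also proves local superlinear convergence for the PSB update and the convex Broyden class. It needs an accurate initial matrix for both, and a positive definite Hessian of the Lagrangian for the latter.

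For dependent constraints, the results on interior point methods known to us use second derivatives. Ralph and Wright [18] treated monotone problems. Vicente and Wright [23] and Yamashita and Yabe [28] replaced linear independence by the Mangasarian-Fromovitz condition. Armand and Tran [1] regularized the Jacobian matrix. Outside interior point methods, Fernández [8] proved superlinear convergence of the primal-dual sequence of a quasi-Newton stabilized SQP method without constraint qualifications, together with a two-step estimate for the primal sequence. Recently Wu, Wang and Hu [25] showed that the primal sequence of stabilized SQP can fail to converge Q-superlinearly, and they corrected the method in the case of exact Hessians.

Let $L(w)=f(x)-y^tg(x)-z^tx$, where $w=(x,y,z)$. Write $A(x)$ for the Jacobian matrix of $g$, $H(w)=\nabla_x^2L(w)$, $X=\mathrm{diag}(x_i)$, $Z=\mathrm{diag}(z_i)$ and $e=(1,\dots,1)^t$. The Karush-Kuhn-Tucker (K-K-T) conditions are $x\ge0$, $z\ge 0$ and

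$$r_0(w)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZe\end{pmatrix}=0. \tag{1.2}$$

We call $w$ interior if $x>0$ and $z>0$. The method of [26, 27] starts from an interior point and proceeds as follows.

**Algorithm I**

For $k=0,1,2,\dots$:

Step 1. Select $\mu_k\ge0$ and a matrix $G_k$, and solve

$$J_k\Delta w_k=-r_0(w_k)+\begin{pmatrix}0\\0\\ \mu_ke\end{pmatrix},\qquad J_k=\begin{pmatrix}G_k&-A(x_k)^t&-I\\ A(x_k)&O&O\\ Z_k&O&X_k\end{pmatrix}. \tag{1.3}$$

Step 2. Select a fraction to the boundary $\gamma_k\in(0,1)$, and compute step sizes by one of the rules A, B, C of Section 2.1.

Step 3. Set $w_{k+1}=(x_k+\alpha_{xk}\Delta x_k,\ y_k+\alpha_{yk}\Delta y_k,\ z_k+\alpha_{zk}\Delta z_k)$. □

Our main result is that this algorithm needs neither linear independence, nor the Mangasarian-Fromovitz condition, nor second derivatives for one-step Q-superlinear convergence of $\{x_k\}$. The essential change is the choice

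$$1-\gamma_k=\min\left\{\frac12,\ \left(\frac{\|\Delta x_k\|}{\|\Delta x_{k-1}\|}\right)^{3/2}\right\}.$$

Haeser, Hinder and Ye [11] showed that infeasibility and complementarity should decrease at matching rates if the multipliers are to stay bounded. A quasi-Newton method does not know its own rate in advance. The choice above measures that rate, and keeps the components of $x_k$ much larger than $\|x_k-x^*\|^2$. We obtain the following results.

1. Assume strict complementarity, a nonsingular reduced Hessian, an active bound and full row rank of $A(x^*)$. From a nearby starting point with $\|x_0-x^*\|^2/\min_i(x_0)_i$ small, the multipliers converge and $x_k\to x^*$ Q-superlinearly at an explicit rate (Theorems 1 and 2). The PSB update needs an accurate $G_0$. Under second order sufficiency, the convex Broyden class with a sufficiently augmented secant condition allows any positive definite $G_0$ and an indefinite Hessian.

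2. Second order sufficiency alone gives the same conclusion for an equivalent problem with $m+1$ more variables, which is built from any point near the K-K-T point (Theorem 3).

3. Suppose that $\gamma_k\to1$ and that the iterates converge to a strictly complementary point with a nonsingular reduced Hessian. We characterize Q-superlinear convergence in $x$, in $(x,z)$ and in $w$, measured by the distance to the solution set. No constraint qualification and no assumption of linear convergence are made (Theorem 4). This extends Theorem 7 and Corollary 3 of [26].

4. The restriction on the starting point cannot be omitted, and the choice of $\gamma_k$ made in [26] does not suffice (Proposition 1).

Section 2 contains estimates for a single iteration. Section 3 proves local convergence, and Section 4 gives the characterization and the example. From now on "superlinear" means Q-superlinear.

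## 2. General estimates for one iteration

Let $w^*=(x^*,y^*,z^*)$ be a K-K-T point, and put $A_*=A(x^*)$ and $H_*=H(w^*)$. Let $\mathcal I=\{i\mid x_i^*=0\}$, and let $\mathcal N$ be its complement. For $p\in R^n$, the vector $p_{\mathcal I}$ is obtained by setting the components outside $\mathcal I$ to zero, and $p_{\mathcal N}=p-p_{\mathcal I}$. Let $P$ be the orthogonal projection onto

$$T=\{p\mid A_*p=0,\ p_{\mathcal I}=0\}.$$

Thus $P(A_*^t\eta+\zeta_{\mathcal I})=0$ for all $\eta$ and $\zeta$. We write $\|\cdot\|$ for the $l_2$ norm and $\|\cdot\|_F$ for the Frobenius norm. Each result will state which of the following assumptions it uses.

(A1) The functions $f$ and $g$ have Lipschitz continuous second derivatives near $x^*$.

(A2) $z_i^*>0$ for all $i\in\mathcal I$.

(A3) $\sigma\equiv\inf\{\|PH_*p\|\mid p\in T,\ \|p\|=1\}>0$, where $\sigma=\infty$ if $T=\{0\}$.

(A4) The matrix $A_*$ has full row rank, and $\mathcal I\neq\emptyset$.

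The *second order sufficiency condition* requires $p^tH_*p>0$ for all $p\ne0$ with $A_*p=0$, $p_{\mathcal I}\ge0$ and $(z^*)^tp=0$. It implies that $H_*$ is positive definite on $T$, and hence it implies (A3). Assumption (A4) imposes no relation between the equality constraints and the active bounds. Some rank condition is unavoidable for (1.3), since $J_k$ is singular whenever $A(x_k)$ has dependent rows.

The residual $r_0$ vanishes on the affine set

$$S=\{(x^*,y,z)\mid \nabla f(x^*)-A_*^ty-z=0,\ z_{\mathcal N}=0\}.$$

Under (A2), all points of $S$ near $w^*$ are K-K-T points. In this section we drop the index $k$ and mark the next iterate by $+$.

### 2.1. The step sizes

Put $\bar\alpha_x=\min\{1,\ \gamma\min_i\{-x_i/\Delta x_i\mid\Delta x_i<0\}\}$, and define $\bar\alpha_z$ in the same way. The three rules of [26, 27] are as follows.

**Rule A.** $\alpha_x=\alpha_z=\min\{\bar\alpha_x,\bar\alpha_z\}$.

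**Rule B.** $\alpha_x=\bar\alpha_x$ and $\alpha_z=\bar\alpha_z$.

**Rule C.** Here $\mu>0$ and $\alpha_x=\bar\alpha_x$. The step size $\alpha_z$ is the largest number in $[0,1]$ such that

$$\min\left\{\frac{\mu}{M_Lx_i^+},z_i\right\}\le z_i+\alpha_z\Delta z_i\le\max\left\{\frac{M_U\mu}{x_i^+},z_i\right\}\quad\text{for all } i,$$

where $M_L>\max\{1,\,2\mu/((1-\gamma)\min_ix_iz_i)\}$ and $M_U>\max\{3,\,3\max_ix_iz_i/\mu\}$.

In each rule $\alpha_y\in\{1,\alpha_x,\alpha_z\}$. Each rule gives

$$x^+\ge(1-\gamma)x,\qquad z^+>0. \tag{2.1}$$

The next lemma uses only the last block of (1.3), namely

$$z_i\Delta x_i+x_i\Delta z_i=\mu-x_iz_i. \tag{2.2}$$

**Lemma 1** *Let $\chi$ be the largest of the numbers $|z_i^+/z_i-1|$, $i\in\mathcal I$, and $|x_i^+/x_i-1|$, $i\in\mathcal N$. If $\gamma\ge1/2$ and $\chi\le1/4$, then each of the rules A, B, C gives $\min\{\alpha_x,\alpha_z\}\ge\gamma-\chi$.*

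Proof. Let $\alpha=\min\{\alpha_x,\alpha_z\}$. We may suppose $\alpha<1$. We claim that, for some $i$, one of the following holds:

(i) $\alpha=\alpha_x$ and $x_i^+\le(1-\gamma)x_i$;

(ii) $\alpha=\alpha_z$ and $z_i^+\le(1-\gamma)z_i$.

This is immediate except for rule C with $\alpha_z<\alpha_x$. In that case some index $i$ attains its lower bound, or attains its upper bound with $\Delta z_i>0$.

Suppose that the upper bound is attained. Then $x_i^+z_i^+>3m_i$, where $m_i=\max\{\mu,x_iz_i\}$. If $i\in\mathcal I$, then (2.2) gives

$$x_i^+z_i=(1-\alpha_x)x_iz_i+\alpha_x(\mu-x_i\Delta z_i)\le m_i,$$

so that $x_i^+z_i^+\le\frac54m_i$. If $i\in\mathcal N$, then $\alpha_z|\Delta x_i|\le\chi x_i$ and

$$x_iz_i^+=(1-\alpha_z)x_iz_i+\alpha_z(\mu-z_i\Delta x_i)\le\tfrac54m_i,$$

so that $x_i^+z_i^+\le\frac{25}{16}m_i$. Both are contradictions.

Hence the lower bound is attained, and $z_i^+<(1-\gamma)x_iz_i/(2x_i^+)\le z_i/2$. This forces $i\in\mathcal N$. Then $x_i^+\ge\frac34x_i$, and (ii) follows. The claim is proved.

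Since $\gamma>\chi$, we have $i\in\mathcal I$ in case (i) and $i\in\mathcal N$ in case (ii). In either case, one of the numbers $\alpha\Delta x_i/x_i$ and $\alpha\Delta z_i/z_i$ is at most $-\gamma$, and the other is at most $\chi$. By (2.2), their sum is at least $-\alpha$. □

### 2.2. The search direction

When the active gradients are dependent, $J$ is singular at $w^*$, so no uniform bound on $J^{-1}$ is available. We use instead a theorem of Stewart [20] and Todd [22]: if $N$ has full column rank, then the projections $N(N^tDN)^{-1}N^tD$ are bounded uniformly over all positive definite diagonal matrices $D$.

**Lemma 2** *Let $V$ be a subspace of $R^l$. There is a constant $c_V$ with the following property. If $D$ is positive definite and diagonal, $\beta\ge0$, and $|v^tD\zeta|\le\beta\|v\|$ for all $v\in V$, then*

$$\|\zeta\|\le c_V\,\mathrm{dist}(\zeta,V)+\beta/\min_iD_{ii}.$$

Proof. Let $\Pi$ be the $D$-orthogonal projection onto $V$. The matrix $I-\Pi$ vanishes on $V$ and is uniformly bounded, so $\|(I-\Pi)\zeta\|\le c_V\,\mathrm{dist}(\zeta,V)$. The vector $v=\Pi\zeta$ satisfies $(\min_iD_{ii})\|v\|^2\le v^tDv=v^tD\zeta\le\beta\|v\|$. □

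For $\Gamma\ge1$, define

$$\mathcal G(\Gamma)=\{G\mid \|G\|\le\Gamma,\ \ \|PGp\|\ge\|p\|/\Gamma\ \text{ for all }p\in T\}.$$

For an interior point $w$ and $\mu\ge0$, define

$$d=\|x-x^*\|,\qquad\delta=\mathrm{dist}(w,S),\qquad\xi=\min_ix_i,\qquad\kappa=\frac{d^2+\mu}{\xi}.$$

If $\mathcal I\ne\emptyset$, then $0<\xi\le d\le\delta$, and hence $\mu\le\kappa d$.

**Lemma 3** *Assume (A1)–(A4), and let $\Gamma\ge1$. There are $\varepsilon_1,c_1>0$ with the following property. If $w$ is interior, $G\in\mathcal G(\Gamma)$ and $\|w-w^*\|+\kappa\le\varepsilon_1$, then $J$ is nonsingular and*

$$\mathrm{dist}(w+\Delta w,S)\le c_1d,\qquad\|\Delta w\|\le c_1(\delta+\kappa), \tag{2.3}$$

$$\|x+\Delta x-x^*\|\le c_1\big(\|P(G-H(w))\Delta x\|+d(\delta+\kappa)\big), \tag{2.4}$$

$$d/c_1\le\|\Delta x\|\le c_1d. \tag{2.5}$$

Proof. The symbol $\lesssim$ hides constants that depend only on $\Gamma$, the problem and $w^*$. We have $\|(I-P)p\|\lesssim\|A_*p\|+\|p_{\mathcal I}\|$ and $\|Pp\|\le\Gamma\|PGPp\|$. Therefore

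$$\|p\|\lesssim\|PGp\|+\|A_*p\|+\|p_{\mathcal I}\|\quad\text{for all }p. \tag{2.6}$$

By (A3), the same inequality holds with $H(w)$ in place of $G$ when $\varepsilon_1$ is small.

We first estimate an arbitrary solution $(p,\eta,\zeta)$ of a system

$$Gp-A(x)^t\eta-\zeta=a,\qquad A(x)p=b,\qquad Zp+X\zeta=(X-X^*)h+\mu'e \tag{2.7}$$

with $\mu'\ge0$. Put $R=\|a\|+\|b\|+\mu'+d\|h\|$. The numbers $z_i$, $i\in\mathcal I$, and $x_i$, $i\in\mathcal N$, are bounded away from zero. Also $\|x_{\mathcal I}\|\le d$ and $\|z_{\mathcal N}\|\le\delta$. Thus the third equation gives

$$\|\zeta_{\mathcal N}\|\lesssim\mu'+d\|h\|+\delta\|p\|,\qquad\|p_{\mathcal I}\|\lesssim\mu'+d\|h\|+d\|\zeta\|. \tag{2.8}$$

The first two equations and (A4) give

$$\|A_*p\|\lesssim\|b\|+d\|p\|,\qquad\|\eta\|\lesssim\|a\|+\|p\|+\|\zeta\|. \tag{2.9}$$

Write the first equation as

$$Gp-(A_*^t\eta+\zeta_{\mathcal I})=a+(A(x)-A_*)^t\eta+\zeta_{\mathcal N}. \tag{2.10}$$

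Applying $P$ and using (2.6), (2.8) and (2.9), we get $\|p\|\lesssim R+\delta\|p\|+d\|\zeta\|$. For small $\varepsilon_1$, the term $\delta\|p\|$ can be absorbed. Using (2.8) and (2.10) again, we obtain

$$\mathrm{dist}\big((p,\eta,\zeta),S-w^*\big)\lesssim\|p\|+\|\zeta_{\mathcal N}\|+\|A_*^t\eta+\zeta_{\mathcal I}\|\lesssim R+d\|\zeta\|. \tag{2.11}$$

Let $V$ be the set of $z$-parts of the subspace $S-w^*$, regarded as a subspace of $R^{\mathcal I}$. Each $v\in V$ has the form $v=A_*^t\eta_v$ with $\|\eta_v\|\lesssim\|v\|$. Hence $|v^tp_{\mathcal I}|=|v^tp|\lesssim\|v\|\,\|A_*p\|$. Let $D=\mathrm{diag}(x_i/z_i)_{i\in\mathcal I}$. For $i\in\mathcal I$, the third equation of (2.7) reads $D_{ii}(\zeta_i-h_i)=\mu'/z_i-p_i$. It follows that

$$|v^tD(\zeta-h)_{\mathcal I}|\lesssim(\mu'+\|b\|+d\|p\|)\|v\|\quad\text{for all }v\in V.$$

Since $\xi\lesssim\min_iD_{ii}$, Lemma 2 and (2.11) yield

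$$\|\zeta\|\lesssim R+\|h\|+\frac{\mu'+\|b\|+dR}{\xi}+\left(d+\frac{d^2}{\xi}\right)\|\zeta\|.$$

The last term can be absorbed because $d+d^2/\xi\le\varepsilon_1$. Thus

$$\|\zeta\|\lesssim R+\|h\|+(\mu'+\|b\|+dR)/\xi. \tag{2.12}$$

If $a$, $b$, $h$ and $\mu'$ vanish, then (2.12), (2.11) and (2.9) give $(p,\eta,\zeta)=0$. So $J$ is nonsingular.

Now let $\bar w=(x^*,\bar y,\bar z)$ be the point of $S$ nearest to $w$, and put $(p,\eta,\zeta)=w+\Delta w-\bar w$. By (1.3) and $X^*\bar z=0$, this vector solves (2.7) with $h=z-\bar z$, $\mu'=\mu$ and

$$a=G(x-x^*)-\nabla_xL(x,\bar y,\bar z)=(G-H(w))(x-x^*)+O(d\delta),$$

$$b=A(x)(x-x^*)-g(x)=O(d^2).$$

Here $\|h\|\le\delta$ and $R\lesssim d$. Hence (2.12), (2.11) and (2.9) give $\|\zeta\|+\|\eta\|\lesssim\delta+\kappa$ and $\|p\|\lesssim d$. They also give (2.3) and the upper bound in (2.5).

Since $\Delta x=p-(x-x^*)$, we have $Gp-a=H(w)p+(G-H(w))\Delta x+O(d\delta)$. By (2.8), (2.9) and $\mu\le\kappa d$, the vectors $\zeta_{\mathcal N}$, $p_{\mathcal I}$, $A_*p$ and $(A(x)-A_*)^t\eta$ are all $O(d(\delta+\kappa))$. Applying $P$ to (2.10), we find

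$$\|PH(w)p\|\lesssim\|P(G-H(w))\Delta x\|+d(\delta+\kappa).$$

Inequality (2.6) for $H(w)$ now proves (2.4). Finally, $d\le\|\Delta x\|+\|p\|\lesssim\|\Delta x\|+d(\delta+\kappa)$. For small $\varepsilon_1$ this gives the lower bound in (2.5). □

## 3. Convergence properties with dependent active constraints

Lemma 3 shows that the multipliers move by at most a constant times $\delta_k+\kappa_k$. We therefore choose the parameters so that $\sum_k\kappa_k$ stays small, while $\gamma_k$ can still tend to one. Fix $M>0$ and $\tau\in(0,1]$.

**Algorithm II**

This is Algorithm I, under rule A, B or C, with $\alpha_{yk}=\alpha_{zk}$ and

$$\mu_k\le M\|r_0(w_k)\|^{\tau}\min_i(x_k)_i, \tag{3.1}$$

$$\gamma_0=\frac12,\qquad\gamma_k=1-\min\left\{\frac12,\left(\frac{\|\Delta x_k\|}{\|\Delta x_{k-1}\|}\right)^{3/2}\right\}\quad(k\ge1).\quad\square \tag{3.2}$$

Each iteration still solves one linear system.

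### 3.1. Local and superlinear convergence

Put $s_k=x_{k+1}-x_k$ and

$$\psi_k=\frac{\|P(G_k-H(w_k))s_k\|}{\|s_k\|},\qquad\Omega_k=\|w_0-w^*\|+\sum_{j<k}\big(\|w_{j+1}-w_j\|+\delta_j\big).$$

We consider two alternative conditions on the matrices. The second will be verified for secant updates in Lemma 4.

(G1) $\|G_k\|\le\Gamma$ and $\|P(G_k-H_*)\|\le\varepsilon$ for all $k$.

(G2) Whenever $w_0,\dots,w_k$ have been generated with nonzero steps $s_j$ and $\Omega_k\le1/\Gamma$, the matrix $G_k$ is defined, $G_k\in\mathcal G(\Gamma)$, and $\sum_{j<k}\psi_j^2\le\Gamma$.

**Theorem 1** *Assume (A1)–(A4). Let $\Gamma\ge1$ and a neighborhood $U$ of $w^*$ be given. There are $\varepsilon,K>0$ with the following property. Suppose that the matrices satisfy (G1) or (G2), and that the interior point $w_0$ satisfies*

$$\|w_0-w^*\|\le\varepsilon,\qquad\|x_0-x^*\|^2\le\varepsilon\min_i(x_0)_i. \tag{3.3}$$

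*Then Algorithm II is well defined, its iterates stay in $U$, and they converge to a K-K-T point $w_\infty\in S$ at which (A2) and (A3) hold. Moreover:*

*(1) Under (G1), $\|x_{k+1}-x^*\|\le0.6\,\|x_k-x^*\|$ for all $k$.*

*(2) Under (G2), the sequence $\{x_k\}$ converges superlinearly, and*

$$\sum_{k=0}^\infty\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}\le K,\qquad\|x_k-x^*\|\le\left(\frac Kk\right)^{k/2}\|x_0-x^*\|\quad(k\ge1). \tag{3.4}$$

Proof. If $\varepsilon\le\sigma/2$, then (G1) implies $G_k\in\mathcal G(\Gamma')$ with $\Gamma'=\max\{\Gamma,2/\sigma\}$. We use Lemma 3 with $\Gamma'$ in both cases. Let $\varepsilon_2\le\min\{\varepsilon_1,1/\Gamma\}$ be a small number, to be fixed below, and let $\varepsilon\le\varepsilon_2$. The letter $C$ denotes constants that do not depend on $k$, $\varepsilon$, $\varepsilon_2$ or the run.

We prove by induction that $w_0,\dots,w_k$ are well defined, with nonzero steps $s_j$, and that

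$$\Theta_k\equiv\Omega_k+\delta_k+\sum_{j\le k}\kappa_j\le\varepsilon_2. \tag{3.5}$$

Since $r_0$ vanishes on $S$, condition (3.1) gives $\mu_j/\xi_j\le C\delta_j^\tau$ near $w^*$. Hence $\Theta_0\le C\varepsilon^\tau$. Assume now that (3.5) holds for some $k$.

*The single steps.* Lemma 3 applies for $j=0,\dots,k$. In particular $\Delta x_j\ne0$, and $w_{k+1}$ is well defined and within $C\varepsilon_2$ of $w^*$. Put

$$\theta_j=1-\gamma_j,\qquad \ell_j=\|\Delta x_j\|,\qquad t_j=\ell_j/\ell_{j-1},\qquad\beta_j=\psi_j+\delta_j+\kappa_j.$$

Note that $\beta_j\le C$. By (2.3), the number $\chi$ of Lemma 1 is at most $C(\delta_j+\kappa_j)$, which is at most $1/4$ for small $\varepsilon_2$. Therefore

$$1-\alpha_{xj}\le\theta_j+C\beta_j,\qquad\alpha_{zj}\ge1/4. \tag{3.6}$$

By (2.4) and (2.5), $\|x_j+\Delta x_j-x^*\|\le C\beta_j\min\{d_j,\ell_j\}$. Since $x_{j+1}$ is a convex combination of $x_j$ and $x_j+\Delta x_j$, it follows that

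$$d_{j+1}\le(\theta_j+C\beta_j)d_j\qquad(0\le j\le k). \tag{3.7}$$

It also follows that $\ell_j/d_j$ and $d_j/\ell_j$ are both at most $1+C\beta_j$. Combining this with (3.7), and using $\min\{a,b\}\le a^{1/3}b^{2/3}$ in (3.2), we get

$$t_j\le\theta_{j-1}+C(\beta_{j-1}+\beta_j),\qquad\theta_j\le2^{-1/3}t_j\qquad(1\le j\le k). \tag{3.8}$$

*The primal error and the product of the $\theta_j$.* We claim that

$$d_j\le C(0.6)^jd_0\quad(j\le k+1),\qquad\prod_{i=0}^j\theta_i\ge\frac1C\left(\frac{d_j}{d_0}\right)^{3/2}\quad(j\le k). \tag{3.9}$$

Under (G1) we have $\beta_j\le C\varepsilon_2$. For small $\varepsilon_2$, inequalities (3.7) and (3.8) then give $d_{j+1}\le0.6\,d_j$ and $t_j\le0.6$. Because $0.6^{3/2}<1/2$, we have $\theta_j=t_j^{3/2}$ for $j\ge1$. The product in (3.9) thus equals $\frac12(\ell_j/\ell_0)^{3/2}$, and (2.5) proves the claim.

Under (G2) we have $\sum_{j\le k}\beta_j^2\le C$. Let $|\theta|$ and $|t|$ be the $l_2$ norms of $(\theta_0,\dots,\theta_k)$ and $(t_1,\dots,t_k)$. By (3.8),

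$$|t|\le|\theta|+C,\qquad|\theta|\le\tfrac12+2^{-1/3}|t|.$$

Hence both norms are at most $C$. By (3.7), there is a constant $K$, independent of $k$, such that

$$\sum_{j\le k}(d_{j+1}/d_j)^2\le K. \tag{3.10}$$

The inequality of arithmetic and geometric means gives $d_j\le(K/j)^{j/2}d_0$ for $1\le j\le k+1$. This implies the first part of (3.9). Next, $\max\{1,2t^{3/2}\}\le\exp(4t^2)$ for all $t\ge0$, so that

$$\theta_i=\frac{t_i^{3/2}}{\max\{1,2t_i^{3/2}\}}\ge t_i^{3/2}\exp(-4t_i^2)\qquad(i\ge1).$$

The product in (3.9) is therefore at least $\frac12(\ell_j/\ell_0)^{3/2}\exp(-4|t|^2)$. With (2.5), this proves the claim.

*Closing the induction.* The set $S$ is the product of $\{x^*\}$ and an affine set, and $\alpha_{yj}=\alpha_{zj}$. Convexity of the distance, (2.3), (3.6) and (3.7) give

$$\delta_{j+1}\le d_{j+1}+(1-\alpha_{zj})\delta_j+c_1d_j\le\tfrac34\delta_j+Cd_j.$$

With (3.9), this yields $\delta_j\le C(3/4)^j\varepsilon$ for $j\le k+1$. By (2.1) and (3.9),

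$$\xi_{j+1}\ge\xi_0\prod_{i=0}^j\theta_i\ge\frac{\xi_0}{C}\left(\frac{d_j}{d_0}\right)^{3/2}.$$

Since $d_{j+1}\le Cd_j$, we obtain for $j\le k$

$$\kappa_{j+1}\le C\,\frac{d_0^2}{\xi_0}\left(\frac{d_j}{d_0}\right)^{1/2}+C\delta_{j+1}^\tau\le C\varepsilon\,(0.6)^{j/2}+C\varepsilon^\tau(3/4)^{\tau j}.$$

Finally, $\|w_{j+1}-w_j\|\le c_1(\delta_j+\kappa_j)$ by (2.3). Summing these geometric series gives $\Theta_{k+1}\le C\varepsilon^\tau$.

We now fix $\varepsilon_2$, and then choose $\varepsilon\le\varepsilon_2$ with $C\varepsilon^\tau\le\varepsilon_2$. Then (3.5) holds for all $k$. The sequence $\{w_k\}$ has finite length and stays within $\varepsilon_2$ of $w^*$. Its limit lies in $S$, because $\delta_k\to0$. If $\varepsilon_2$ was chosen small enough, the iterates lie in $U$, and the limit is a K-K-T point satisfying (A2) and (A3). Assertions (1) and (2) were obtained in the proof of (3.9). □

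The second condition in (3.3) excludes only a thin layer along the boundary. For example, it holds near $x^*$ if every component of $x_0$ is at least $\|x_0-x^*\|^{3/2}$. No balance among the products $(x_0)_i(z_0)_i$ is required.

### 3.2. Quasi-Newton updates

Fix $\rho\ge0$. We impose the secant condition $G_{k+1}s_k=q_k$, where

$$q_k=\nabla_xL(w_{k+1})-\nabla_xL(x_k,y_{k+1},z_{k+1})+\rho\big(A(x_k)^tA(x_k)+Z_k\big)s_k. \tag{3.11}$$

For $\rho=0$ this is the condition used in [26]. The added term follows the augmented Lagrangian updates of Tapia [21]. We use the weight $Z_k$ for the bounds, so the active set need not be known. The matrix being approximated is

$$W(w)=H(w)+\rho\big(A(x)^tA(x)+Z\big).$$

Under (A2), the positive semidefinite matrix $A_*^tA_*+Z^*$ has null space $T$. By Finsler's lemma, second order sufficiency therefore makes $W(w^*)$ positive definite for all large $\rho$.

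Without indices, the PSB update is

$$G_+=G+\frac{(q-Gs)s^t+s(q-Gs)^t}{s^ts}-\frac{s^t(q-Gs)}{(s^ts)^2}ss^t, \tag{3.12}$$

and the convex Broyden class is

$$G_+=G-\frac{Gss^tG}{s^tGs}+\frac{qq^t}{q^ts}+\phi\,(s^tGs)hh^t,\qquad h=\frac q{q^ts}-\frac{Gs}{s^tGs}. \tag{3.13}$$

Here $\phi\in[0,1]$ may vary with $k$. The values $\phi=0$ and $\phi=1$ give BFGS and DFP. The next lemma is proved in the Appendix.

**Lemma 4** *Assume (A1)–(A3) and one of the following.*

*(U1) The update is (3.12) with $\rho=0$, and $G_0$ is symmetric with $\|G_0-H_*\|_F<\sigma$.*

*(U2) The update is (3.13), the matrix $W(w^*)$ is positive definite, and $G_0$ is any symmetric positive definite matrix.*

*Then (G2) holds with a constant $\Gamma$ that depends only on the problem, $w^*$, $\rho$ and $G_0$. If $\Omega_k\le1/\Gamma$ for all $k$, then also $\|(G_k-W(w_k))s_k\|/\|s_k\|\to0$.*

Theorem 1 and Lemma 4 together give the following result.

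**Theorem 2** *Assume (A1)–(A4), and (U1) or (U2). There are $\varepsilon,K>0$, depending on $G_0$ and $\rho$, such that Algorithm II is well defined for every interior point $w_0$ satisfying (3.3). The sequence $\{w_k\}$ converges to a K-K-T point, the sequence $\{x_k\}$ converges superlinearly to $x^*$, and (3.4) holds.* □

Bounds of the form $(K/k)^{k/2}$ are known for unconstrained problems from Rodomanov and Nesterov [19] and Jin and Mokhtari [14]. Powell [17] studied unit steps with a poor initial matrix on quadratic functions.

### 3.3. Second order sufficiency alone

Assumption (A2) cannot simply be deleted from Theorem 1 (compare Monteiro and Wright [16]). Take $f(x)=x^2/2$ on $x\ge0$, with $G_k=1$, $x_0=z_0$ and rule A. Then $x_k=z_k$ and $x_{k+1}\ge x_k/2$ for all $k$.

However, Theorem 2 permits redundant constraints, and these can be used to enforce (A2) and (A4). Assume only (A1) and second order sufficiency at $w^*$. Let

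$$R(w)=\big\|\big(\nabla_xL(w),\ g(x),\ \min\{x,z\}\big)\big\|,$$

where minima and maxima of vectors are taken componentwise. Under these assumptions there is a constant $c$ such that

$$\|x-x^*\|\le cR(w)\quad\text{for all }w\text{ near }w^*; \tag{3.14}$$

see [12, 13]. If $R(w)=0$, then $x=x^*$. Otherwise put $R=R(w)$ and $\mathcal K=\{i\mid x_i\le\sqrt R\}$. This estimate of the active set is due to Facchinei, Fischer and Kanzow [7]. Wright [24] used such estimates to turn active inequalities into equalities. We consider the following problem in $(x,u,u')\in R^n\times R^m\times R$:

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)-u=0,\quad \sum_{i\in\mathcal K}x_i+e^tu+u'=0,\quad(x,u,u')\ge0. \tag{3.15}$$

With $\nu=1+\|y\|_\infty$, we take the following primal variables, equality multipliers and bound multipliers as the starting point:

$$(\max\{x,Re\},\ Re,\ R),\qquad(y,\ -\nu),\qquad(\max\{z,Re\}+\nu e_{\mathcal K},\ y+\nu e,\ \nu). \tag{3.16}$$

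**Theorem 3** *Assume (A1) and second order sufficiency at the K-K-T point $w^*$. Let $\rho$ be sufficiently large, and let $G_0$ be any symmetric positive definite matrix of order $n+m+1$. There are a neighborhood of $w^*$ and a constant $K$ such that the following holds for each $w$ in this neighborhood with $R(w)>0$. Algorithm II with the update (3.13), applied to (3.15) from the point (3.16), is well defined. The sequence $\{(x_k,u_k,u_k')\}$ converges superlinearly to $(x^*,0,0)$, and*

$$\|x_k-x^*\|\le(K/k)^{k/2}R(w)\qquad(k\ge1).$$

Proof. Let $w$ be near $w^*$. For $i\in\mathcal I$, inequality (3.14) gives $x_i\le cR\le\sqrt R$. For $i\in\mathcal N$, we have $x_i>\sqrt R$. Hence $\mathcal K=\mathcal I$, and problem (3.15) does not depend on $w$.

Put $\nu^*=1+\|y^*\|_\infty$. Substitution shows that

$$(x^*,0,0),\qquad(y^*,-\nu^*),\qquad(z^*+\nu^*e_{\mathcal I},\ y^*+\nu^*e,\ \nu^*)$$

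form a K-K-T point of (3.15), and that this point satisfies (A2). The columns of the equality Jacobian that belong to $(u,u')$ form a nonsingular triangular matrix, and the bound on $u'$ is active. So (A4) holds. The Hessian of the Lagrangian is $\mathrm{diag}(H_*,O,0)$, and the subspace $T$ is replaced by $T\times\{0\}\times\{0\}$. The Hessian is positive definite on this subspace. Hence (A3) holds, and (U2) holds for large $\rho$.

The point (3.16) is interior and tends to this K-K-T point as $w\to w^*$. Its primal error is $O(R)$ by (3.14), and its smallest primal component is $R$. Thus (3.3) holds for $w$ near $w^*$. Theorem 2 now applies, and the constant in $O(R)$ can be absorbed in $K$. □

## 4. Superlinear convergence in $x$, in $(x,z)$ and in $(x,y,z)$

We return to Algorithm I with general parameters. In this section $\Delta w_k$ may be any solution of (1.3). The matrices $G_k$ need not be bounded, and (A4) is not assumed in Theorem 4.

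Let $v$ stand for one of the three groups of variables $x$, $(x,z)$ and $w$. Let $S_v$ be the set of $v$-parts of the points of $S$, and put $E_k=\mathrm{dist}(v_k,S_v)$. Let $P_v$ be the orthogonal projection onto

$$T\ \text{ if }v=x,\qquad\{p\mid A_*p=0\}\ \text{ if }v=(x,z),\qquad R^n\ \text{ if }v=w.$$

We write $a_k=o(b_k)$ if $\|a_k\|\le\epsilon_kb_k$ for large $k$, with $\epsilon_k\to0$.

**Theorem 4** *Assume (A1)–(A3). Let $\{w_k\}$ be generated by Algorithm I under rule A, B or C, and suppose that $w_k\to w^*$ and $\gamma_k\to1$. If $v=w$ and $S\ne\{w^*\}$, suppose also that $\alpha_{yk}=\alpha_{zk}$. Then all step sizes tend to one, and the following conditions are equivalent.*

*(a) $E_{k+1}=o(E_k)$ and $\mu_k=o(E_k)$.*

*(b) $\|P_v(G_k-H_*)s_k\|+\mu_k=o(E_k)$.*

*If $S_v$ is a single point, as it always is for $v=x$, they are also equivalent to*

*(c) $\|P_v(G_k-H_*)s_k\|+\mu_k=o(\|v_{k+1}-v_k\|)$.*

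*Except when $v=x$ and $\mathcal I=\emptyset$, the first relation in (a) implies the second.*

Proof. By convergence and (A2), the number $\chi$ of Lemma 1 tends to zero. Hence all step sizes tend to one, and $\Delta w_k\to0$. Put $(p,\eta,\zeta)=w_k+\Delta w_k-w^*$, which tends to zero, and $h=(G_k-H_*)\Delta x_k$. Taylor expansion of the first two blocks of (1.3) gives

$$H_*p-A_*^t\eta-\zeta=-h+o(d_k),\qquad A_*p=o(d_k+\|p\|). \tag{4.1}$$

From (2.2) we get

$$\begin{aligned}(z_k)_i\,p_i&=\mu_k-(x_k)_i(\Delta z_k)_i=\mu_k+o(d_k)&&(i\in\mathcal I),\\ (x_k)_i\,\zeta_i&=\mu_k-(z_k)_i(\Delta x_k)_i=\mu_k+o(d_k+\|p\|)&&(i\in\mathcal N).\end{aligned} \tag{4.2}$$

Consider the linear map

$$F(p,\eta,\zeta)=\big(P_v(H_*p-A_*^t\eta-\zeta_{\mathcal I}),\ A_*p,\ p_{\mathcal I},\ \zeta_{\mathcal N}\big),$$

where the last entry is omitted if $v=x$. By the choice of $P_v$, it depends only on the $v$-part of its argument. If $F=0$, then $p\in T$. Since $PP_v=P$, we also have $PH_*p=0$, and (A3) gives $p=0$. The remaining equations say exactly that the $v$-part lies in $S_v-v^*$. Hence $\|F(p,\eta,\zeta)\|$ is bounded above and below by positive multiples of

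$$\hat E_k=\mathrm{dist}(v_k+\Delta v_k,S_v).$$

Note that $d_k\le E_k$ and $\|p\|\le\hat E_k$. By (4.1) and (4.2),

$$F(p,\eta,\zeta)=(-P_vh,0,\dots,0)+O(\mu_k)+o(E_k+\hat E_k).$$

Therefore, for some constant $C$,

$$\hat E_k\le C(\|P_vh\|+\mu_k)+o(E_k),\qquad\|P_vh\|\le C(\hat E_k+\mu_k)+o(E_k). \tag{4.3}$$

If $\mathcal I\ne\emptyset$, the first line of (4.2) gives

$$\mu_k\le C\hat E_k+o(E_k). \tag{4.4}$$

If $\mathcal I=\emptyset$ and $v\neq x$, the second line gives the same inequality.

Let $Q$ be the orthogonal projection whose null space is $S_v-v^*$. It is block diagonal with respect to the primal and dual parts of $v$. By our assumption on $\alpha_{yk}$, it commutes with the diagonal matrix $\Lambda_k$ of the step sizes of $v$. Thus

$$Q(v_{k+1}-v^*)=(I-\Lambda_k)Q(v_k-v^*)+\Lambda_kQ(v_k+\Delta v_k-v^*),$$

and so $E_{k+1}=\hat E_k+o(E_k+\hat E_k)$. Also $(G_k-H_*)s_k=\alpha_{xk}h$. Consequently (4.3) and (4.4) remain true with $E_{k+1}$ in place of $\hat E_k$ and $(G_k-H_*)s_k$ in place of $h$. This proves the equivalence of (a) and (b), and the last assertion.

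Finally, let $S_v=\{v^*\}$. If (a) holds, then $E_k\le2\|v_{k+1}-v_k\|$ for large $k$, and (b) gives (c). If (c) holds, then (4.3) and $\|v_{k+1}-v_k\|\le E_k+E_{k+1}$ give $E_{k+1}+\mu_k=o(E_k+E_{k+1})$. This implies (a). □

We compare this with [26]. If the active gradients are linearly independent, then $S=\{w^*\}$. The case $v=w$ then gives the Dennis-Moré characterization in Corollary 3 of [26], and the case $v=(x,z)$ gives Theorem 7 of [26]. In both cases the assumption of linear convergence is removed. Two details should be noted for Theorem 7.

- It is stated with a smooth matrix $B(x_k)$ whose rows form a basis of the null space of $A(x_k)$. Since $h\to0$ by (4.1), replacing $B(x_k)$ by $B(x^*)$ changes the estimates only by $o(d_k)$. Moreover, $\|B(x^*)h\|$ and $\|P_vh\|$ are equivalent.
- Its proof works with a reduced system in $(x,z)$, so the condition on $\mu_k$ must be read with the residual of that system. It then implies $\mu_k=o(E_k)$, which Theorem 4 shows to be necessary.

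The case $v=x$ is an interior point counterpart of the primal criteria for SQP and perturbed SQP in [2, 9, 25]. It involves only the projection onto $T$. This explains why the augmentation in (3.11) does not affect the primal rate.

For Algorithm II, convergence of $\{w_k\}$ and of $\{\gamma_k\}$ need not be assumed.

**Corollary 1** *(1) Under the assumptions of Theorem 1, the sequence $\{x_k\}$ converges superlinearly if and only if*

$$\lim_{k\to\infty}\frac{\|P(G_k-H(w_\infty))s_k\|}{\|s_k\|}=0. \tag{4.5}$$

*(2) Under the assumptions of Theorem 2 with $\rho=0$, we also have $E_{k+1}=o(E_k)$ for $v=(x,z)$ and for $v=w$.*

Proof. By (3.1), $\mu_k=o(d_k)$. Condition (4.5) is equivalent to $\psi_k\to0$. If it holds, then $\beta_k\to0$. Hence (3.8) gives $\theta_k\to0$, and (3.7) gives superlinear convergence. Conversely, superlinear convergence and (2.5) give $\gamma_k\to1$. Theorem 4, applied at $w_\infty$ with $v=x$, then gives (4.5).

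In (2), Theorem 2 gives $\gamma_k\to1$ in the same way. Lemma 4 gives $(G_k-H(w_\infty))s_k=o(\|s_k\|)=o(d_k)$. So condition (b) of Theorem 4 holds at $w_\infty$. □

We close with an example showing that both (3.3) and a new choice of $\gamma_k$ are needed. Write $t=x_1-1$ and $u=x_2$, and consider

$$\text{minimize}\quad 2t^2\quad\text{subject to}\quad u-t^2=0,\quad x\ge0. \tag{4.6}$$

At $x^*=(1,0)$, the multipliers form the ray $z_1=0$, $z_2=-y\ge0$. Also $H(w)=\mathrm{diag}(4+2y,0)$. Assumptions (A1)–(A4) and second order sufficiency hold at the point $w^*$ with $y^*=-1$.

**Proposition 1** *Let Algorithm I be applied to (4.6).*

*(1) If $u_j\le t_j^2$ for some $j$, then $|t_{k+1}|>|t_k|/2>0$ for all $k\ge j$, whatever $G_k$, $\mu_k$ and $\gamma_k$ are.*

*(2) Use rule B with $\alpha_{yk}=\alpha_{zk}$, $\mu_k=0$ and $G_k=H(w_k)+\mathrm{diag}(1/(k+1),0)$. Let $t_0\ne0$ and $y_0=-(z_0)_2$. Suppose, as in [26], that $1-\gamma_k=O(\|r_0(w_k)\|^{\tau'})$ for some $\tau'>0$. Then the iterates cannot both stay within distance $1/2$ of $w^*$ and converge to a point of $S$.*

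Proof. (1) By (1.3), $g(x_{k+1})=(1-\alpha_{xk})g(x_k)-(t_{k+1}-t_k)^2$. If $g(x_k)\le0$, then $g(x_{k+1})\le0$ and

$$0<u_{k+1}\le t_{k+1}^2-(t_{k+1}-t_k)^2.$$

Hence $|t_{k+1}|>|t_k|-|t_{k+1}|$. Also $t_j\ne0$, since $u_j>0$.

(2) Suppose the contrary. Then $h_k\equiv4+2y_k\in[1,3]$. The relation $y_k=-(z_k)_2$ is preserved by the iteration. If $t_k\ne0$, put $\lambda_k=-\Delta t_k/t_k$. System (1.3) gives

$$\lambda_k\left(h_k+\frac1{k+1}+\frac{(z_k)_1}{(x_k)_1}\right)=h_k+2\Delta y_k,\qquad u_k+\Delta u_k=t_k^2(1-2\lambda_k)=\frac{u_k\Delta y_k}{(z_k)_2}.$$

If $\lambda_k>1/2$, then $\Delta y_k<0$, and hence $\lambda_k<1-1/(3k+4)$. In every case, therefore, $t_{k+1}/t_k=1-\alpha_{xk}\lambda_k\ge1/(3k+4)$. By induction $t_k\ne0$, and $\ln t_k^2\ge-Ck\ln k$ for large $k$.

We apply Theorem 4 at the limit, first with $v=x$ and then with $v=w$. It shows that $d_k$ and $\delta_k$ tend to zero superlinearly, and that $\Delta y_k\to0$. Thus $\lambda_k\to1$, and $u_k+\Delta u_k<0$ for large $k$. The step is then limited by $u$, so that

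$$u_{k+1}=(1-\gamma_k)u_k=O(2^{-\tau'k})\,u_k.$$

Hence $\ln u_k\le-ck^2$ for some $c>0$ and all large $k$. Eventually $u_k\le t_k^2$, and (1) contradicts superlinear convergence. □

By part (1), applied with $u_0=t_0^2$, the second condition in (3.3) cannot be omitted, and its exponent 2 cannot be increased. The matrices in part (2) converge to the Hessian along any convergent run, and they satisfy (G2). So, for starting points satisfying (3.3), the same matrices give superlinear convergence when $\gamma_k$ is chosen by (3.2).

## Appendix: Proof of Lemma 4

The argument for PSB follows Broyden, Dennis and Moré [3]. For the Broyden class we combine the eigenvalue property of Fletcher [10] with the potential function of Byrd and Nocedal [4].

Suppose that $\Omega_k$ is below a small fixed threshold, so that $w_0,\dots,w_k$ are near $w^*$. The letter $c$ denotes positive constants that do not depend on $k$ or the run. For $j<k$, put $\omega_j=\|w_{j+1}-w_j\|$ and

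$$W_j=\int_0^1H(x_j+ts_j,y_{j+1},z_{j+1})\,dt+\rho\big(A(x_j)^tA(x_j)+Z_j\big).$$

The matrix $W_j$ is symmetric, $q_j=W_js_j$, and

$$\|W_j-W(w_j)\|+\|W_j-W(w_{j+1})\|\le c\,\omega_j. \tag{A.1}$$

Let $\tilde\psi_j=\|(G_j-W_j)s_j\|/\|s_j\|$. The projection $P$ annihilates $A_*^t$ and the coordinate vectors with index in $\mathcal I$. Hence $\|P(W(w_j)-H(w_j))\|\le c\,\delta_j$, and

$$\psi_j\le\tilde\psi_j+c(\omega_j+\delta_j).$$

It therefore suffices to show that $G_k$ lies in a fixed set $\mathcal G(\Gamma)$ and that $\sum_{j<k}\tilde\psi_j^2\le c$. We then enlarge $\Gamma$ so that it bounds $\sum_{j<k}\psi_j^2$ and $1/\Gamma$ is below the threshold. The last assertion of the lemma follows from $\tilde\psi_j\to0$ and (A.1).

*Case (U1).* With $\Pi_j=I-s_js_j^t/s_j^ts_j$, formula (3.12) reads $G_{j+1}-W_j=\Pi_j(G_j-W_j)\Pi_j$. Hence

$$\|G_{j+1}-W_j\|_F^2\le\|G_j-W_j\|_F^2-\tilde\psi_j^2.$$

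Put $a_j=\|G_j-W(w_j)\|_F$. By (A.1), $a_{j+1}\le a_j+c\,\omega_j$. It follows that

$$\|G_k-H_*\|_F\le\|G_0-H_*\|_F+c\,\Omega_k.$$

For a small threshold, the right-hand side is at most a fixed number less than $\sigma$. So $G_k$ lies in a fixed set $\mathcal G(\Gamma)$. Since the $a_j$ are bounded, we also have $\tilde\psi_j^2\le a_j^2-a_{j+1}^2+c\,\omega_j$. Summation gives the required bound.

*Case (U2).* For a small threshold, the matrices $W_j$ and $W(w_j)$ are uniformly positive definite. Suppose that $G_j$ is positive definite. Formula (3.13) is invariant under linear changes of variables and under a common scaling of $s$ and $q$. We may therefore take $W_j=I$ and $s_j=q_j=(1,0,\dots,0)^t$. In these coordinates $G_j$ and $G_{j+1}$ become

$$B=\begin{pmatrix}a&b^t\\ b&N\end{pmatrix},\qquad B_+=\begin{pmatrix}1&0\\0&\Sigma+\phi\,bb^t/a\end{pmatrix},\qquad\Sigma=N-\frac{bb^t}a.$$

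The lower block of $B_+$ lies between $\Sigma$ and $N$ in the semidefinite order. The matrix $N$ is a principal submatrix of $B$, and $\Sigma^{-1}$ is a principal submatrix of $B^{-1}$. Hence the eigenvalues of $B_+$ lie between $\min\{1,\lambda_{\min}(B)\}$ and $\max\{1,\lambda_{\max}(B)\}$.

For positive definite $G$ and $W$, let $\varrho(G,W)$ be the least $r\ge0$ with $\exp(-r)W\preceq G\preceq\exp(r)W$. This function is a metric. We have just shown that $G_{j+1}$ is positive definite and that $\varrho(G_{j+1},W_j)\le\varrho(G_j,W_j)$. The triangle inequality and (A.1) give

$$\varrho(G_j,W(w^*))\le\varrho(G_0,W(w^*))+c\,\Omega_k\qquad(j\le k).$$

Thus the $G_j$ stay in a fixed compact set of positive definite matrices. Such a set is contained in some $\mathcal G(\Gamma)$, because $\|PGp\|\,\|p\|\ge p^tGp$ for $p\in T$.

Let $\Psi(G,W)=\mathrm{tr}(W^{-1}G)-\ln\det(W^{-1}G)$, which is positive. The block forms above give

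$$\Psi(G_j,W_j)-\Psi(G_{j+1},W_j)=(a-1-\ln a)+(1-\phi)\frac{\|b\|^2}a+\ln\left(1+\phi\,\frac{b^t\Sigma^{-1}b}a\right).$$

The matrix $B$ ranges over a compact set of positive definite matrices. So the right-hand side is at least a fixed positive multiple of $(a-1)^2+\|b\|^2$, uniformly in $\phi\in[0,1]$. This quantity is in turn at least a fixed positive multiple of $\tilde\psi_j^2$. On compact sets of positive definite matrices, $\Psi$ is Lipschitz continuous in $W$. Hence (A.1) gives

$$\tilde\psi_j^2\le c\,\big(\Psi(G_j,W(w_j))-\Psi(G_{j+1},W(w_{j+1}))\big)+c'\omega_j$$

with fixed constants $c$ and $c'$. Summing over $j<k$ completes the proof. □

## References

[1] Armand, P. and Tran, N.N.: Boundedness of the inverse of a regularized Jacobian matrix in constrained optimization and applications, *Optimization Letters*, Vol.16 (2022).

[2] Boggs, P.T., Tolle, J.W. and Wang, P.: On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. on Control and Optimization*, Vol.20 (1982), pp.161-171.

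[3] Broyden, C.G., Dennis, Jr., J.E. and Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods, *J. of the Institute of Mathematics and its Applications*, Vol.12 (1973), pp.223-245.

[4] Byrd, R.H. and Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. on Numerical Analysis*, Vol.26 (1989), pp.727-739.

[5] Dennis, Jr., J.E. and Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation*, Vol.28 (1974), pp.549-560.

[6] El-Bakry, A.S., Tapia, R.A., Tsuchiya, T. and Zhang, Y.: On the formulation and theory of the Newton interior-point method for nonlinear programming, *J. of Optimization Theory and Applications*, Vol.89 (1996), pp.507-541.

[7] Facchinei, F., Fischer, A. and Kanzow, C.: On the accurate identification of active constraints, *SIAM J. on Optimization*, Vol.9 (1998), pp.14-32.

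[8] Fernández, D.: A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems, *Mathematical Programming*, Vol.137 (2013), pp.199-223.

[9] Fernández, D., Izmailov, A.F. and Solodov, M.V.: Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, *SIAM J. on Optimization*, Vol.20 (2010), pp.3312-3334.

[10] Fletcher, R.: A new approach to variable metric algorithms, *The Computer Journal*, Vol.13 (1970), pp.317-322.

[11] Haeser, G., Hinder, O. and Ye, Y.: On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods, *Mathematical Programming*, Vol.186 (2021), pp.257-288; arXiv:1707.07327.

[12] Hager, W.W. and Gowda, M.S.: Stability in the presence of degeneracy and error estimation, *Mathematical Programming*, Vol.85 (1999), pp.181-192.

[13] Izmailov, A.F. and Solodov, M.V.: Stabilized SQP revisited, *Mathematical Programming*, Vol.133 (2012), pp.93-120.

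[14] Jin, Q. and Mokhtari, A.: Non-asymptotic superlinear convergence of standard quasi-Newton methods, *Mathematical Programming*, Vol.200 (2023), pp.425-473.

[15] Martinez, H.J., Parada, Z. and Tapia, R.A.: On the characterization of Q-superlinear convergence of quasi-Newton interior-point methods for nonlinear programming, *Bol. Soc. Mat. Mexicana*, Vol.1 (1995), pp.137-148.

[16] Monteiro, R.D.C. and Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP, *Computational Optimization and Applications*, Vol.3 (1994), pp.131-155.

[17] Powell, M.J.D.: How bad are the BFGS and DFP methods when the objective function is quadratic?, *Mathematical Programming*, Vol.34 (1986), pp.34-47.

[18] Ralph, D. and Wright, S.J.: Superlinear convergence of an interior-point method despite dependent constraints, *Mathematics of Operations Research*, Vol.25 (2000), pp.179-194.

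[19] Rodomanov, A. and Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods, *Mathematical Programming*, Vol.194 (2022), pp.159-190.

[20] Stewart, G.W.: On scaled projections and pseudoinverses, *Linear Algebra and its Applications*, Vol.112 (1989), pp.189-193.

[21] Tapia, R.A.: On secant updates for use in general constrained optimization, *Mathematics of Computation*, Vol.51 (1988), pp.181-202.

[22] Todd, M.J.: A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Operations Research*, Vol.38 (1990), pp.1006-1018.

[23] Vicente, L.N. and Wright, S.J.: Local convergence of a primal-dual method for degenerate nonlinear programming, *Computational Optimization and Applications*, Vol.22 (2002), pp.311-328.

[24] Wright, S.J.: An algorithm for degenerate nonlinear programming with rapid local convergence, *SIAM J. on Optimization*, Vol.15 (2005), pp.673-696.

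[25] Wu, Y., Wang, Y. and Hu, Y.: *On primal superlinear convergence of stabilized sequential quadratic programming*, arXiv:2611.36313, 2026.

[26] Yabe, H. and Yamashita, H.: Q-superlinear convergence of primal-dual interior point quasi-Newton methods for constrained optimization, *J. of the Operations Research Society of Japan*, Vol.40, No.3 (1997).

[27] Yamashita, H. and Yabe, H.: Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization, *Mathematical Programming*, Vol.75 (1996), pp.377-397.

[28] Yamashita, H. and Yabe, H.: Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems, *Computational Optimization and Applications*, Vol.31 (2005), pp.123-143.
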